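# On-line Learning of Superpositions of Smooth Functions of a Single Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the worst-case error of on-line learning changes when smooth functions of one variable are added and composed. For every fixed network of such operations, in any number of variables, we determine the optimal sum of $p$th powers of errors over $m$ trials to within a constant factor. Each network has a critical exponent $P$. At $p=P$ the optimal error either stays bounded or grows like $(\log m)^{3/2-P}$, and a condition on the paths of the network decides which. In particular, networks of Lipschitz functions can be learned with total absolute error $\Theta(\sqrt{\log m})$, and two layers of functions with square-integrable derivatives can be learned with finite total squared error.

## 1 Introduction

We work in the model of Kimber and Long [9]. A target $h$ is chosen from a known class $\mathcal F$ of real functions on a set $X$. On trial $t$, an algorithm $A$ is shown $x_t\in X$, guesses a value $\hat y_t$, and is then told $h(x_t)$. For $p\ge1$ and $\sigma=(x_1,\dots,x_m)$, put
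$$L_p(A,h,\sigma)=\sum_{t=2}^m|\hat y_t-h(x_t)|^p,\qquad \mathrm{opt}_p(\mathcal F,m)=\inf_A\ \sup_{h\in\mathcal F,\ \sigma\in X^m}L_p(A,h,\sigma).$$
We write $\mathrm{opt}_p(\mathcal F)$ when the supremum is over sequences of all lengths.

Let $\mathcal F_q$ consist of the absolutely continuous functions $g$ on $[0,1]$ with $\|g'\|_q\le1$. Kimber and Long showed that linear interpolation learns $\mathcal F_2$ with total squared error at most 1. However, a composition of two such functions need not have a square-integrable derivative, or even bounded variation. Can it still be learned with finite squared error? What about $f(g_1(x)+g_2(y))$, or the other superpositions by which functions of one variable generate functions of many [10]? These questions do not seem to have been considered in this model.

To make compositions meaningful, we use the class $\mathcal U_q$ of members of $\mathcal F_q$ with values in $[0,1]$. Every member of $\mathcal F_q$ differs from one of these by a constant. We assume $1<q\le\infty$, since $\mathrm{opt}_p(\mathcal F_1)=\infty$ for all $p$ [9]. Put $q'=q/(q-1)$ and $\infty'=1$.

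A *network* $N$ is a finite directed acyclic graph with at least one edge and exactly one sink, together with an exponent $q_e\in(1,\infty]$ for each edge $e$. Parallel edges are allowed. The $d$ sources hold the coordinates of an input $x\in[0,1]^d$. Once a function $g_e\in\mathcal U_{q_e}$ is chosen for every edge, each other node $v$ computes
$$h_v(x)=\text{the average of } g_e(h_u(x)) \text{ over the edges } e=(u,v).$$
Let $\mathcal F(N)$ be the class of functions that the sink can compute. Up to normalization, these are the Kolmogorov–Arnold networks of [13].

Give a path $e_1,\dots,e_k$ starting at a source the *weight* $q_{e_2}'q_{e_3}'\cdots q_{e_k}'$. The first edge is left out of this product. Let $P$ be the largest weight of a path from a source to the sink. The *pivot* of a path of weight greater than 1 is the tail of the first of $e_2,\dots,e_k$ to have a finite exponent. Call $N$ *steerable* if $P=1$, or if some source-to-sink path of weight $P$ has a pivot that can be reached from two different sources. Set
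$$\kappa=\begin{cases}3/2-P&\text{if $N$ is steerable and } P<3/2,\\ 0&\text{otherwise,}\end{cases}\qquad \Lambda=\min\Big\{\log_2m,\ 1+\frac1{|p-P|}\Big\},$$
where $1/0=\infty$. We prove that for all $m\ge2$ and $1\le p\le2P$,
$$\mathrm{opt}_p(\mathcal F(N),m)=\Theta\big(m^{(1-p/P)_+}\,\Lambda^{\kappa}\big),\tag{1}$$
with constants depending only on $N$. Here $a_+=\max\{a,0\}$. The table gives some cases.

| Network | $P$ | Order of $\mathrm{opt}_P(\mathcal F(N),m)$ |
|---|---|---|
| any, with all exponents $\infty$ | $1$ | $\sqrt{\log m}$ |
| any of depth $k\ge2$, with all exponents 2 | $2^{k-1}$ | $1$ |
| $f(g(x))$, with exponents $q<\infty$ | $q'$ | $1$ |
| $f\big(\frac{g_1(x)+g_2(y)}2\big)$, with exponents $q\le3$ | $q'$ | $1$ |
| $f\big(\frac{g_1(x)+g_2(y)}2\big)$, with exponents $3<q<\infty$ | $q'$ | $(\log m)^{(q-3)/(2q-2)}$ |

Thus finite squared error survives two layers of $\mathcal U_2$, in any dimension, and fails for three. When there is a single source and $P>1$, we show that linear interpolation attains (1). Our algorithm for general networks is not computationally efficient. The lower bounds use only piecewise linear functions, so (1) also holds under the piecewise differentiability convention of [9].

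Several results are known for a single edge. The bound $\mathrm{opt}_2(\mathcal F_2)\le1$ is due to Faber and Mycielski [6]. For $q\ge2$, Long [14] proved $\mathrm{opt}_1(\mathcal F_q,m)=\Theta(\sqrt{\log m})$, and Geneson and Zhou [7] proved $\mathrm{opt}_{1+\epsilon}(\mathcal F_q)=\Theta(\epsilon^{-1/2})$. Xie [18] proved finiteness for all $p,q>1$. These arguments rely on seeing values of the smooth function itself, and in a network such values are hidden. For arbitrary Lipschitz functions of $d$ variables, the critical exponent is $d$ [7].

For general classes, Attias et al. [1] characterize the optimal error through a supremum over shattered trees. Daskalakis and Golowich [4] and Doron-Arad, Mehalel and Mossel [5] give upper bounds by integrals of the sequential fat-shattering dimension and of the metric entropy, respectively. The entropy of $\mathcal F(N)$ in the supremum norm has order $\epsilon^{-P}$, so finiteness for $p>P$ can be deduced from [5]. At $p=P$ the entropy integral diverges for every network, and truncating it suggests $\log m$. Our contribution is the behavior at and near $P$. By (1), the order $\log m$ is never correct, and networks with the same order of entropy can differ as to whether the error is finite.

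Statisticians have studied compositions [8, 16] and Kolmogorov–Arnold networks [12] with random noise, and products of smoothness exponents like $P$ appear in the rates of [8, 16]. That work concerns estimation risk, whereas ours concerns cumulative error on adversarial inputs. We credit the techniques we borrow where they are used.

## 2 Some lower bounds

From now on, $c$ and $C$ are positive constants that may change from line to line. They depend only on the network, or on the fixed exponents and classes in a lemma. In bounds for a network we assume $m\ge2$ and $1\le p\le2P$. Then $\Lambda|p-P|\le P+1$, so
$$n^{|p-P|}\le2^{n|p-P|}\le C\qquad\text{whenever }1\le n\le2\Lambda.\tag{2}$$

The adversary will use outer functions to magnify several short intervals at once. A *system of windows of sizes* $w_1,\dots,w_n\in(0,1]$ is a family of $n$ closed subintervals of $[0,1]$ with disjoint interiors and lengths $w_1/n,\dots,w_n/n$.

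**Lemma 1** *For any system of windows of sizes $w_j$, some piecewise linear $g\in\mathcal U_q$ maps the windows affinely onto a system of windows of sizes $w_j^{1/q'}$.*

**Proof:** Let $g(0)=0$, and let $g'$ equal $w_j^{-1/q}$ on the $j$th window and 0 elsewhere. If $q<\infty$, each window contributes $1/n$ to $\int|g'|^q$. If $q=\infty$, then $|g'|\le1$. Across the $j$th window $g$ rises by $w_j^{1/q'}/n\le1/n$, so its values lie in $[0,1]$. ∎

Say that an edge is *below* $u$ if its head is $u$ or has a path to $u$. Only these edges affect $h_u$.

**Lemma 2** *Suppose the product of the $q_e'$ along some path from $u$ to the sink is $P$; the path may be empty. For any system of $n$ windows of sizes $w_j$, the functions on the edges not below $u$ can be fixed so that the sink computes $\Phi(h_u)$, where the values of $\Phi$ at the two ends of the $j$th window differ by at least $c\,w_j^{1/P}/n$.*

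**Proof:** Put 0 on each edge that is neither below $u$ nor on the path. Apply Lemma 1 to the edges of the path in order. An edge $e$ entering a node of in-degree $D$ turns windows of sizes $w_j$ into windows of sizes $w_j^{1/q_e'}/D$. We may therefore take $1/c$ to be the product of these in-degrees. ∎

We will choose the target and the inputs at random, and use the fact that some outcome has loss at least the expectation. If a label is equally likely to be either of two numbers at distance $\delta$, then by convexity every prediction has expected loss at least $(\delta/2)^p$.

**Theorem 3** *For every network, $\mathrm{opt}_p(\mathcal F(N),m)\ge c\,m^{(1-p/P)_+}$.*

**Proof:** Take a source-to-sink path of weight $P$. Let its first edge enter $u$, of in-degree $D$. On that edge put the piecewise linear function whose values at $0,1/(m-1),\dots,1$ are drawn independently and uniformly from $\{0,1/m\}$. This function is in $\mathcal U_\infty$. Put 0 on the other edges below $u$, and apply Lemma 2 to the single window $[0,1/(Dm)]$.

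Present the $m$ grid points in the coordinate at which the path starts. The labels are independent fair choices between two numbers at distance at least $cm^{-1/P}$, so the expected loss is at least $cm^{1-p/P}$. For $p>P$, use the case $m=2$ and monotonicity in $m$. ∎

To do better, we need an inner function that is unpredictable at many scales. The next construction is a randomized form of the dyadic adversaries of [9, 14]. Dyadic intervals are closed subintervals of $[0,1]$. For such an interval $I$, let $T_I$ be the tent function that is 1 at the midpoint of $I$ and vanishes outside the interior of $I$.

Fix integers $1\le n\le J$ and put $\delta_j=2^{-j}/(8\sqrt n)$. Start with $g\equiv1/2$, and visit the dyadic intervals of lengths $2^{-j}$, $J-n\le j<J$, longest first. When $I$ is visited, $g$ is affine on $I$. Let $a_I$ be its value at the midpoint at that time, and call $I$ *live* if its slope on $I$ is at most $1/2$ in absolute value. If $I$ is live and $|I|=2^{-j}$, add $\pm\delta_jT_I$ to $g$, with a fresh random sign.

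**Lemma 4** *Throughout this process, $g\in\mathcal U_\infty$ and $1/8\le g\le7/8$. Each visited interval is live with probability at least $3/4$.*

**Proof:** A tent changes slopes by $\pm1/(4\sqrt n)$, so no slope exceeds $3/4$ in absolute value. Since $g(0)=g(1)=1/2$, the first claim follows. The slope found on $I$ is a sum of at most $n$ martingale differences, each bounded by $1/(4\sqrt n)$. Its second moment is at most $1/16$, and Chebyshev's inequality gives the second claim. ∎

A second input variable lets the adversary move each uncertain value of $g$ into the window reserved for its scale.

**Theorem 5** *If $N$ is steerable, then $\mathrm{opt}_p(\mathcal F(N),m)\ge c\,m^{(1-p/P)_+}\Lambda^{3/2-P}$.*

**Proof:** Let $n=\lfloor(\Lambda+1)/2\rfloor$, so that $n\ge\Lambda/3$ and $2n-1\le\lfloor\log_2m\rfloor$. Let $J=\lfloor\log_2m\rfloor$ if $p<P$, and $J=2n-1$ otherwise. Construct $g$ as above. Each level $j$ that is used has $j\ge n-1$, so $2^{-j}\le1/\sqrt n$.

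Suppose first that $P>1$. Let $u$ be a pivot as in the definition of steerability, reachable from the sources holding $x^{(1)}$ and $x^{(2)}$. Choose edges $e$ and $\tilde e$ below $u$ that leave these two sources. On the other edges below $u$, put 0 if the edge leaves a source and the identity otherwise. Then
$$h_u(x)=a\,g_e(x^{(1)})+b\,g_{\tilde e}(x^{(2)}),$$
where $a,b>0$ depend only on $N$, and $a+b\le1$. Let $\lambda=\min\{a,b\}$, and take $g_e=(\lambda/a)g$ and $g_{\tilde e}(z)=(\lambda/b)z$. This gives
$$h_u(x)=\lambda\big(g(x^{(1)})+x^{(2)}\big).$$

For $J-n\le j<J$, define
$$z_j=\frac98-\frac{J-j}{4n},\qquad W_j=[\lambda(z_j-\delta_j),\ \lambda(z_j+\delta_j)].$$
Since $\lambda\le1/2$ and $2\delta_j\le1/(4n)$, the $W_j$ form a system of windows, of sizes $\lambda\sqrt n\,2^{-j}/4$. Fix the rest of the network by Lemma 2.

The first input is the zero vector, whose label does not depend on the random signs. After that, hold one trial for each visited interval, in order. For $|I|=2^{-j}$, let $x^{(1)}$ be the midpoint of $I$, let $x^{(2)}=z_j-a_I$, and let the other coordinates be 0. This is a legal input, because $z_j\in[7/8,9/8]$ and $a_I\in[1/8,7/8]$. At most $2^J\le m$ trials are used.

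Later tents vanish at the midpoints of earlier intervals. Hence the input for $I$, and all earlier inputs and labels, are determined by the signs drawn before $I$ is visited. Given those signs, if $I$ is live then $h_u(x)$ is equally likely to be either end of $W_j$. The two possible labels differ by at least
$$c\,(\sqrt n\,2^{-j})^{1/P}/n.\tag{3}$$

If $P=1$, take any source-to-sink path. Put $g$ on its first edge, the identity on its other edges, and 0 elsewhere. The sink computes a fixed positive multiple of $g$, and presenting 0 followed by the midpoints gives (3) directly.

In both cases, Lemma 4 shows that the expected loss is at least
$$c\,n^{-p(1-1/(2P))}\sum_{j=J-n}^{J-1}2^{j(1-p/P)}.$$
By (2), the factor before the sum is at least $cn^{1/2-P}$. By (2) and the choice of $J$, each of the $n$ summands is at least $cm^{(1-p/P)_+}$. Since $\Lambda/3\le n\le\Lambda$, the theorem follows. ∎

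## 3 Some upper bounds

An entropy integral charges the learner, at each scale, for the target that is hardest to describe at that scale. We will use the fact that no single target is that hard at every scale.

A *codebook of rate* $R\ge1$ is a sequence $B_0,B_1,\dots$ of nonempty sets of functions from $X$ to $[0,1]$ with $\log_2|B_i|\le R2^i$. For a given codebook, put
$$\rho_i(h)=\min_{b\in B_i}\|h-b\|_\infty .$$
Our algorithm runs weighted halving [11] at every precision. It reconciles the results by a hierarchical rule in the spirit of [4].

**Lemma 6** *For every codebook of rate $R$ there is an algorithm $A$ such that, for all $h:X\to[0,1]$, all $p\ge1$, all $m$ and all $\sigma\in X^m$,*
$$L_p(A,h,\sigma)\le4^{p+1}R\Big(1+\sum_{0\le i\le\log_2m}2^i\rho_i(h)^p\Big).$$

**Proof:** Give each pair $(i,b)$ with $b\in B_i$ the mass $2^{-i-1}/|B_i|$. The total mass is 1. For $l\ge0$, let $V_l$ be the set of pairs for which $b$ has been within $2^{-l}$ of every label so far. On trial $t$, let $a_l\in[0,1]$ be a weighted median of $b(x_t)$ over $V_l$, or 0 if $V_l$ is empty. Put $Y_l=[a_l-2^{-l},a_l+2^{-l}]$. Predict a point that lies in all of the nonempty sets $Y_0\cap\dots\cap Y_l$. Such a point exists by compactness.

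Say that level $l$ *errs* if $h(x_t)\notin Y_l$, and let $M_l$ count the trials on which it does. Each time, $V_l$ loses at least half its mass. If $\rho_i(h)\le2^{-l}$, a pair of mass at least $2^{-i-1-R2^i}$ stays in $V_l$ forever, so $M_l\le2R2^i$. Using the least such $i\le\log_2m$, or $M_l\le m$ if there is none, we get
$$M_l\le2R\Big(1+\sum_{i\le\log_2m:\ \rho_i(h)>2^{-l}}2^i\Big).$$

Level 0 never errs. If $l$ is the first level to err on a trial, both the prediction and the label lie in $Y_{l-1}$, so the error is at most $4\cdot2^{-l}$. If no level errs, the error is 0. The loss is therefore at most $4^p\sum_{l\ge1}2^{-lp}M_l$. Now exchange the sums, using $\sum_{l:\,2^{-l}<\rho}2^{-lp}\le2\rho^p$. ∎

For $1\le Q,s<\infty$, call a class $\mathcal H$ of $[0,1]$-valued functions *$(Q,s)$-codable* if, for some codebook,
$$\sup_{h\in\mathcal H}\ \big\|\big(2^{i/Q}\rho_i(h)\big)_{i\ge0}\big\|_{s}<\infty .$$
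An entropy bound $O(\epsilon^{-Q})$ would correspond to $s=\infty$.

**Lemma 7** *If $\mathcal F(N)$ is $(P,s)$-codable, then one algorithm, independent of $p$ and $m$, has loss at most $Cm^{(1-p/P)_+}\Lambda^{(1-P/s)_+}$ on $\mathcal F(N)$.*

**Proof:** Put $\beta_i=2^{i/P}\rho_i(h)$. By Lemma 6, it is enough to bound $\sum_{i\le\log_2m}2^{i(1-p/P)}\beta_i^p$. Let $n=\lfloor\Lambda\rfloor+1$. Cut the range of $i$ into blocks of $n$ consecutive indices, starting from an end where $2^{i(1-p/P)}$ is largest. The last block may be shorter. On each block, Hölder's inequality and (2) give
$$\sum\beta_i^p\le n^{(1-p/s)_+}\|\beta\|_s^p\le C\Lambda^{(1-P/s)_+}.$$
The largest coefficient $2^{i(1-p/P)}$ is at most $m^{(1-p/P)_+}$. If $\Lambda=\log_2m$, there is only one block. Otherwise $n|p-P|\ge1$, and the largest coefficients of successive blocks decrease by a factor of at least $2^{1/P}$. Summing over the blocks proves the lemma. ∎

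We will repeatedly smooth a nonnegative sequence $b$ by passing to its *$\gamma$-envelope* $\bar b_i=\sum_j2^{-\gamma|i-j|}b_j$, where $\gamma>0$. For all $s\ge1$,
$$b_i\le\bar b_i,\qquad \bar b_{i+1}\le2^\gamma\bar b_i,\qquad\|\bar b\|_s\le C_\gamma\|b\|_s.\tag{4}$$

The next lemma is of the kind supplied by Talagrand's theorem on uniformly convex bodies [17] together with the entropy bound of Birman and Solomjak [2]. We give a direct proof. It uses Paley's inequality [15]: if $1<q<\infty$ and $\Delta_j$ are the dyadic martingale differences of $\phi$, then $\|(\sum_j\Delta_j^2)^{1/2}\|_q\le C_q\|\phi\|_q$.

**Lemma 8** *For every $q>1$, the class $\mathcal U_q$ is $(1,2)$-codable.*

**Proof:** We may assume $q\le2$. We first record a counting bound. For $0<\theta<1$ and $\mu>0$,
$$\ln\big|\{k\in\mathbf Z^D:\|k\|_1\le D\mu\}\big|\le C_\theta D\mu^\theta.\tag{5}$$
Indeed, the set has at most $\binom{2D+M}{M}$ elements, where $M=\lfloor D\mu\rfloor$. Since $\ln(1+z)\le z^\theta/\theta$, for positive integers $a,b$ we have
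$$\ln\binom{a+b}{b}\le a\ln\Big(1+\frac ba\Big)+b\ln\Big(1+\frac ab\Big)\le\Big(\frac1\theta+\frac1{1-\theta}\Big)a^{1-\theta}b^\theta,$$
which gives (5).

Write $g\in\mathcal U_q$ as its Faber–Schauder series,
$$g(x)=(1-x)g(0)+xg(1)+\sum_{j\ge0}\ \sum_{|I|=2^{-j}}c_IT_I(x).$$
The derivative of the $j$th inner sum is the martingale difference $\Delta_j$ of $g'$. Put $u_j=\|\Delta_j\|_q$. Since $|\Delta_j|=2^{j+1}|c_I|$ on $I$,
$$\sum_{|I|=2^{-j}}|c_I|^q\le2^j(2^{-j}u_j)^q.$$
As $q\le2$, Minkowski's inequality and Paley's inequality give $\|u\|_2\le\|(\sum_j\Delta_j^2)^{1/2}\|_q\le C$.

Fix $\gamma\in(0,1/2)$ and $\theta\in(0,1)$ with $\theta q(1-2\gamma)>1$, and let $\bar u$ be the $\gamma$-envelope of $u$. The $i$th approximation to $g$ is defined as follows. Let $U$ be the least power of two that is at least $\bar u_i+2^{-i}$, and put $\eta_j=U2^{-i-\gamma|j-i|}$. For $|I|=2^{-j}$, replace $c_I$ by $k_I\eta_j$, where $k_I$ is $c_I/\eta_j$ rounded toward zero. Round $g(0)$ and $g(1)$ down to multiples of $4^{-i}$, and clip the resulting function to $[0,1]$. The uniform error is at most
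$$4^{-i}+\sum_j\eta_j\le C2^{-i}(\bar u_i+2^{-i}).$$
After multiplication by $2^i$, these errors have bounded $\ell^2$ norm, by (4).

It remains to count the $i$th approximations as $g$ varies. There are at most $C(i+1)$ values of $U$ and $(4^i+1)^2$ choices at the endpoints. The $k_I$ are integers and $u_j\le U2^{\gamma|j-i|}$, so
$$\sum_{|I|=2^{-j}}|k_I|\le\sum_{|I|=2^{-j}}|k_I|^q\le2^j\,2^{q(i-j+2\gamma|j-i|)}.$$
For $j=i+r$ with $r\ge0$, (5) bounds the logarithm of the number of choices at level $j$ by $C2^i2^{-r(\theta q(1-2\gamma)-1)}$. For $j=i-r$, (5) with $1/8$ in place of $\theta$ bounds it by $C2^i2^{-r/2}$. The sum over all levels is at most $C2^i$. ∎

Let $\omega_g(\delta)=\sup\{|g(y)-g(z)|:|y-z|\le\delta\}$. For $g\in\mathcal U_q$, Hölder's inequality gives
$$\omega_g(\delta)\le\delta^{1/q'}.\tag{6}$$
For finite $q$, a fixed $g$ cannot come close to (6) at many scales. This is a classical Sobolev–Besov embedding, and we need the following consequence of it. Define $s(Q)$ by
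$$\frac1{s(Q)}=1-\frac1{2Q}.$$

**Lemma 9** *Let $g\in\mathcal U_q$, $Q\ge1$ and $\delta_i=2^{-i/Q}\beta_i$, where $\beta_i\ge0$. Then*
$$\big\|\big(2^{i/(Qq')}\omega_g(\delta_i)\big)_i\big\|_{s(Qq')}\le C\|\beta\|_{s(Q)}^{1/q'}.$$

**Proof:** For $q=\infty$ this is (6). Let $q<\infty$ and $0<\|\beta\|_{s(Q)}<\infty$. By (4), we may replace $\beta$ by its $1/(2Q)$-envelope. Then $0<\delta_{i+1}\le\tau\delta_i$, where $\tau=2^{-1/(2Q)}$.

Let $\phi$ be the decreasing rearrangement of $|g'|$, extended by zero to $(0,\infty)$, and let $G(\delta)=\delta^{-1}\int_0^\delta\phi$. Then $G$ is nonincreasing and $\omega_g(\delta)\le\delta G(\delta)$. Hardy's inequality gives $\int_0^\infty G^q\le(q')^q$. So the numbers $b_i=\delta_i^{1/q}G(\delta_i)$ satisfy
$$\sum_ib_i^q\le\frac1{1-\tau}\sum_i\int_{\delta_{i+1}}^{\delta_i}G^q\le C.$$
Also $2^{i/(Qq')}\omega_g(\delta_i)\le b_i\beta_i^{1/q'}$. Hölder's inequality now applies, because
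$$\frac1q+\frac1{q's(Q)}=1-\frac1{2Qq'}=\frac1{s(Qq')}.\qquad∎$$

**Lemma 10** *Codability has the following properties.*

*(a) A $(Q,s)$-codable class is $(\tilde Q,\tilde s)$-codable for all $\tilde Q>Q$ and all $\tilde s\ge1$.*

*(b) If $\mathcal H_1,\dots,\mathcal H_k$ are $(Q,s)$-codable, so is $\{(h_1+\dots+h_k)/k:h_j\in\mathcal H_j\}$.*

*(c) If $\mathcal H$ is $(Q,s(Q))$-codable, then $\mathcal U_q\circ\mathcal H$ is $(Qq',s(Qq'))$-codable.*

*(d) If $Q>1$ and $\mathcal H$ is $(Q,Q)$-codable, then $\mathcal U_q\circ\mathcal H$ is $(Qq',Qq')$-codable.*

**Proof:** In (a), the sequence $2^{i/\tilde Q}\rho_i(h)$ has a geometrically decreasing bound. For (b), average the approximations; the rates add.

For (c) and (d), use all compositions $a\circ b$, with $a$ in the $i$th set of the codebook of Lemma 8 and $b$ in the $i$th set for $\mathcal H$. Again the rates add. Comparing $g\circ h$ with $g\circ b$, and then with $a\circ b$, gives
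$$\rho_i(g\circ h)\le\omega_g(\rho_i(h))+\rho_i(g).$$
The last term obeys the required bound by Lemma 8 and (a) when $Qq'>1$, and because $s(1)=2$ when $Qq'=1$. In (c), the first term is handled by Lemma 9. In (d), it is handled by (6), which gives $2^i\omega_g(\rho_i(h))^{Qq'}\le2^i\rho_i(h)^Q$. ∎

Let $\mathcal H_v$ be the class of functions computable at node $v$. For $e=(u,v)$, let $\mathcal H_e=\mathcal U_{q_e}\circ\mathcal H_u$. Let $P(e)$ be the largest weight of a path that starts at a source and ends with $e$. For $v$ not a source, let $P(v)$ be the largest $P(e)$ over the edges entering $v$. Thus $P(e)=1$ if $u$ is a source, and $P(e)=P(u)q_e'$ otherwise.

**Theorem 11** *Every $\mathcal H_e$ is $(P(e),s(P(e)))$-codable, and $\mathcal F(N)$ is $(P,s(P))$-codable. Consequently,*
$$\mathrm{opt}_p(\mathcal F(N),m)\le C\,m^{(1-p/P)_+}\Lambda^{(3/2-P)_+}.$$

**Proof:** We proceed in topological order, proving also that $\mathcal H_v$ is $(P(v),s(P(v)))$-codable when $v$ is not a source. Lemma 8 covers the edges leaving sources, Lemma 10(c) covers the other edges, and Lemma 10(a) and (b) cover the nodes. Since $1-P/s(P)=3/2-P$, Lemma 7 gives the bound. ∎

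Theorems 5 and 11 extend the rate of [14] to superpositions of any depth and any number of variables.

**Corollary 12** *If every edge that does not leave a source has exponent $\infty$, then $\mathrm{opt}_1(\mathcal F(N),m)=\Theta(\sqrt{\log m})$.*

## 4 Networks with a single input

The adversary of Theorem 5 used a second variable to reach the steep parts of the outer function. With one variable, the inner function has to travel there itself, and it has only a bounded amount of variation to divide among them. We show that this removes the logarithm.

Let $\mathrm{osc}(h,I)=\sup_Ih-\inf_Ih$, and define
$$O_Q(h)=\sum_{I\text{ dyadic}}\mathrm{osc}(h,I)^Q.$$
For $g\in\mathcal U_r$ with $1<r<\infty$, we have $\mathrm{osc}(g,I)^r\le|I|^{r-1}\int_I|g'|^r$, and therefore
$$\sum_{|I|=2^{-j}}\mathrm{osc}(g,I)^r\le2^{-j(r-1)}.\tag{7}$$

**Lemma 13** *Let $1<q<\infty$ and $r>1$. Then $O_{q'}(f\circ g)\le C$ for all $f\in\mathcal U_q$ and $g\in\mathcal U_r$.*

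**Proof:** Put $Q=q'$. By decreasing $r$, we may assume $1<r\le Q$. Let $E_0=\{|f'|\le1\}$, and let $E_k=\{2^{k-1}<|f'|\le2^k\}$ for $k\ge1$. The sequence $b_k=2^k|E_k|^{1/q}$ is nonzero and satisfies $\|b\|_q^q\le1+2^q$. Let $\bar b$ be its $1/2$-envelope, and put $w_k=(2^{-k}\bar b_k)^q$. Then
$$|E_k|\le w_k,\qquad0<w_{k+1}\le2^{-1/2}w_k.$$
Let $\nu(y)$ be the number of solutions of $g(x)=y$, and let $t_k=\int_{E_k}\nu$. By Banach's indicatrix theorem, $\int\nu$ is the total variation of $g$. Hence $\sum_kt_k\le1$.

Consider
$$S_{jk}=\sum_{|I|=2^{-j}}|g(I)\cap E_k|^Q.$$
Each set $g(I)\cap E_k$ has measure at most $w_k$. This gives three bounds:
$$S_{jk}\le2^jw_k^Q,\qquad S_{jk}\le w_k^{Q-r}2^{-j(r-1)},\qquad S_{jk}\le w_k^{Q-1}t_k.$$
The first counts the terms, and the second uses (7). The third holds because all but finitely many $y$ belong to at most $\nu(y)$ of the sets $g(I)$ with $|I|=2^{-j}$.

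Let $\mu_{jk}=\min\{2^jw_k,(2^jw_k)^{1-r}\}$ and $\theta=(1-Q/q)_+<1$. A weighted geometric mean of the bounds, with $0^0=1$, yields
$$S_{jk}\le w_k^{Q-1}\,t_k^\theta\,\mu_{jk}^{1-\theta}.$$
Now $\mathrm{osc}(f\circ g,I)\le\sum_k2^k|g(I)\cap E_k|$, and $2^kw_k^{(Q-1)/Q}=\bar b_k$. By Minkowski's inequality,
$$\Big(\sum_{|I|=2^{-j}}\mathrm{osc}(f\circ g,I)^Q\Big)^{1/Q}\le\sum_k2^kS_{jk}^{1/Q}\le\sum_k\mu_{jk}^{(1-\theta)/Q}\ \bar b_k\,t_k^{\theta/Q}.$$

The quantity $2^jw_k$ increases geometrically in $j$ and decreases at least geometrically in $k$. So the matrix $(\mu_{jk}^{(1-\theta)/Q})$ has row and column sums at most $C$, and by Schur's test its norm on $\ell^Q$ is at most $C$. Thus
$$O_Q(f\circ g)\le C\sum_k\bar b_k^{\,Q}\,t_k^\theta.$$
If $Q\ge q$, the sum is at most $\|\bar b\|_q^Q$. If $Q<q$, Hölder's inequality bounds it by $\|\bar b\|_q^Q(\sum_kt_k)^\theta$. In both cases it is at most $C$. ∎

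The algorithm LININT of [9] interpolates linearly between the two earlier examples that surround the input. If the input lies outside all earlier inputs, it copies the label of the nearest one.

**Lemma 14** *For every continuous $h$ on $[0,1]$, every $p\ge1$ and every $\sigma$,*
$$L_p(\mathrm{LININT},h,\sigma)\le6\cdot4^p\,O_p(h).$$

**Proof:** Repeated inputs cause no error, so assume there are none. An interval $K\subseteq[0,1]$ with $2^{-j-1}<|K|\le2^{-j}$ is covered by at most two dyadic intervals of length $2^{-j}$ that meet it. Let $I(K)$ be one of these with the larger oscillation. Then $\mathrm{osc}(h,K)\le2\,\mathrm{osc}(h,I(K))$, and $K$ lies in the concentric triple $3I(K)$.

For $t\ge2$, let $K_t$ be the interval from $x_t$ to a nearest earlier input. If $x_t$ lies between two consecutive earlier inputs, let $G_t$ be the interval they bound. Then
$$|\hat y_t-h(x_t)|\le\mathrm{osc}(h,K_t)+\frac{|K_t|}{|G_t|}\,\mathrm{osc}(h,G_t),\tag{8}$$
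where the second term is omitted if $G_t$ is undefined.

Fix a dyadic $I$. The inputs $x_t$ with $I(K_t)=I$ lie in $3I$ and are more than $|I|/2$ apart, so there are at most six.

Among trials with $I(G_t)=I$, the intervals $K_t$ have disjoint interiors. Indeed, if the interiors of $K_s$ and $K_t$ met with $s<t$, we would have $G_t\subseteq K_s$, and so $|G_t|\le|G_s|/2\le|I|/2$, a contradiction. These $K_t$ lie in $3I$, so the sum of $(|K_t|/|G_t|)^p$ over these trials is at most $3|I|/(|I|/2)=6$.

Raising (8) to the power $p$ and summing gives at most $2^{p-1}\cdot2^p\cdot12\,O_p(h)$. ∎

Let $r$ be the minimum of 2 and all the exponents of $N$. The class $\mathcal U_r$ is convex, and $\mathcal U_\infty\circ\mathcal U_r\subseteq\mathcal U_r$. On a path of weight 1, every edge after the first has exponent $\infty$. By induction, we obtain:

$(*)$ *If $P(u)=1$ and only one source reaches $u$, then $\mathcal H_u\subseteq\mathcal U_r$, viewing its members as functions of that coordinate. The same holds for edges.*

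**Theorem 15** *If $N$ has one source and $P>1$, then $L_p(\mathrm{LININT},h,\sigma)\le Cm^{(1-p/P)_+}$ for all $h\in\mathcal F(N)$ and all $\sigma$ of length $m$.*

**Proof:** We show in topological order that $O_{P(v)}$ is bounded on $\mathcal H_v$ whenever $P(v)>1$. For $[0,1]$-valued functions, $O_Q(h)$ is convex in $h$ and nonincreasing in $Q$. So for each edge $e=(u,v)$, it suffices to bound $O_Q$ on $\mathcal H_e$ for some $Q\le P(v)$.

If $P(e)=1$, use $(*)$ and sum (7) over $j$, with $\min\{r,P(v)\}$ in place of $r$. If $P(e)>1$ and $P(u)=1$, use $(*)$ and Lemma 13. If $P(u)>1$, use the induction hypothesis and the inequality $O_{P(e)}(g_e\circ h_u)\le O_{P(u)}(h_u)$, which follows from (6).

Lemma 14 now gives the case $p=P$. Larger $p$ follow because the errors are at most 1, and smaller $p$ follow from Hölder's inequality. ∎

Together with Theorem 3, this answers our first question.

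**Corollary 16** *LININT learns $\mathcal U_2\circ\mathcal U_2$ with bounded total squared error. On the other hand, $\mathrm{opt}_p(\mathcal U_2\circ\mathcal U_2)=\infty$ for $p<2$, and $\mathrm{opt}_2(\mathcal U_2\circ\mathcal U_2\circ\mathcal U_2,m)=\Theta(\sqrt m)$.*

## 5 More general networks

It remains to treat networks that have several sources but are not steerable. The one-variable parts of such a network are hidden, so LININT cannot be run on them. Instead we convert Lemma 13 into a codebook, using the tree encoding of [2, 3].

**Lemma 17** *If $1<q<\infty$ and $r>1$, then $\mathcal U_q\circ\mathcal U_r$ is $(q',q')$-codable.*

**Proof:** Let $h$ be in this class, and let $o_k$ be the $k$th largest of its oscillations on dyadic intervals. Given $i$, let $\epsilon$ be the least power of two that is at least $\max\{o_{2^i},2^{-i}\}$. Fewer than $2^i$ dyadic intervals have oscillation above $\epsilon$, and this family is closed under passing to parents. Splitting exactly these intervals divides $[0,1]$ into at most $2^i$ dyadic pieces, each with oscillation at most $\epsilon$.

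On each piece, approximate $h$ by its value at the left endpoint, rounded down to a multiple of $\epsilon$. At a shared endpoint, use the piece to the right. The error is at most $2\epsilon$, and the constants on consecutive pieces differ by $0$ or $\pm\epsilon$.

There are at most $i+1$ choices of $\epsilon$, at most $4^{2^i}$ binary trees describing the division, and at most $(2^i+1)3^{2^i}$ sequences of constants. So these approximations form a codebook. Since $q'>1$,
$$\sum_i2^i\rho_i(h)^{q'}\le C\sum_i2^i\big(o_{2^i}^{q'}+2^{-iq'}\big)\le C\big(O_{q'}(h)+1\big),$$
which is bounded by Lemma 13. ∎

**Lemma 18** *If $N$ is not steerable, then $\mathcal F(N)$ is $(P,P)$-codable.*

**Proof:** Call a node $v$ *tame* if $P(v)>1$ and every path of weight $P(v)$ from a source to $v$ has a pivot reachable from only one source. The sink is tame. We show in topological order that $\mathcal H_v$ is $(P(v),P(v))$-codable for every tame $v$. By Lemma 10(b), it suffices to show that $\mathcal H_e$ is $(P(v),P(v))$-codable for each edge $e=(u,v)$.

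If $P(e)<P(v)$, this follows from Theorem 11 and Lemma 10(a).

Suppose $P(e)=P(v)$ and $P(u)>1$. Each path of weight $P(u)$ to $u$ extends through $e$ to a path of weight $P(v)$ with the same pivot. Hence $u$ is tame, and Lemma 10(d) applies.

Finally, suppose $P(e)=P(v)$ and $P(u)=1$. Then $q_e'=P(v)>1$, and $u$ is the pivot of a path of weight $P(v)$ ending with $e$. So only one source reaches $u$. By $(*)$, $\mathcal H_e\subseteq\mathcal U_{q_e}\circ\mathcal U_r$, and Lemma 17 applies. ∎

We can now prove (1).

**Theorem 19** *For every network $N$ there are $c,C>0$ such that, for all $m\ge2$ and $1\le p\le2P$,*
$$c\,m^{(1-p/P)_+}\Lambda^\kappa\ \le\ \mathrm{opt}_p(\mathcal F(N),m)\ \le\ C\,m^{(1-p/P)_+}\Lambda^\kappa .$$
*A single algorithm achieves the upper bound for all these $p$ and $m$.*

**Proof:** The lower bound is Theorem 3 if $\kappa=0$, and Theorem 5 otherwise. The upper bound follows from Lemma 7, using Theorem 11 if $N$ is steerable and Lemma 18 if it is not. ∎

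The algorithm does not depend on $m$, so we may let $m$ tend to infinity. If its predictions are clipped to $[0,1]$, its loss is nonincreasing in $p$, which covers $p>2P$. This gives the following.

**Corollary 20** *For $p\ge1$, $\mathrm{opt}_p(\mathcal F(N))$ is finite if and only if $p>P$, or $p=P$ and $\kappa=0$. For $0<\epsilon\le1$,*
$$\mathrm{opt}_{P+\epsilon}(\mathcal F(N))=\Theta(\epsilon^{-\kappa}).$$
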